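# Informed Sellers and the Cold Start in Social Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what a recommender gains by consulting the seller of a new product. We add to the good-news model of Che and Hörner a seller who has unverifiable information about quality and maximizes discounted sales. The designer can commit, shares the seller's discount rate, and cannot use money. We consider priors at which experimentation is socially desirable but no consumer volunteers for it. Consulting the seller never raises welfare above the first-best of an uninformed planner who dictates consumption. If the seller knows the quality, the designer attains that first-best exactly, even without background learning and even with public recommendations. For a general signal, the first-best is attained if and only if the seller of a bad product is sufficiently likely to know that it is bad. We also determine optimal welfare up to a constant factor that does not depend on the seller's signal or the rate of background learning. As background learning vanishes, welfare stays bounded away from zero if and only if the logarithm of the upper tail of the seller's beliefs is integrable between the prior and the consumers' cost.

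**Keywords:** social learning, recommender systems, screening without transfers.
**JEL Codes:** D82, D83, L15.

## 1 Introduction

A recommendation platform learns about a new product from the people who try it. When the product looks unpromising, nobody wants to go first, and a product worth discovering may never be discovered. Che and Hörner (2015, 2018) show how a platform can ease this cold start problem without paying anyone. It mixes recommendations backed by good news with "spam," that is, recommendations made before any good news has arrived. But spam is credible only in proportion to the good news that the platform might already hold. Experimentation must therefore build up slowly from zero, and it must be seeded by some outside source of information. Without such background learning, it never begins.

One party often does know something on the day of release. A publisher has read the manuscript, and a developer has run the beta test. Che and Hörner mention sellers as a source of inflated reviews but give them no role in the model. Can the platform solve its cold start problem by asking the seller? At first sight it cannot. The seller wants to be recommended whatever the quality, he can prove nothing, and there is no money with which to screen him.

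Our main observation is that he can be screened through the *timing* of his sales. The platform offers two options. A *trial* recommends the product to everyone at once and drops it if good news does not arrive by a deadline. An *allowance* recommends it to a small share of users over a long period, regardless of reviews. A seller who knows that his product is good prefers the trial. A seller who knows that it is bad accepts any allowance with the same present value as a failed trial. The allowance costs consumers exactly as much as the failed trial would have. But much of that cost now falls on later dates, when recommendations have credibility to spare.

We study this idea with binary quality, conclusive good news, commitment, and a common discount rate, for priors at which experimentation is desirable but not voluntary. There are three main results.

First, no signal of the seller allows the designer to beat Che and Hörner's first-best, in which an uninformed planner dictates consumption. A fully informed seller allows her to attain it. More generally, it is attained if and only if the probability that a bad product's seller *knows* it to be bad reaches an explicit threshold below one (Proposition 1).

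Second, with a fully informed seller, the first-best is attained even by public recommendations (Proposition 2). Without the seller, Che and Hörner show that public recommendations do strictly worse than private ones, which themselves fall short of the first-best.

Third, for an arbitrary signal and any rate of background learning, we give a formula for optimal welfare that is correct up to a constant factor independent of both (Proposition 3). It yields an exact condition under which social learning survives as background learning vanishes. The condition can hold even when no seller is optimistic enough for a consumer who shared his belief to buy. We do not find the exactly optimal mechanism for every signal.

The paper belongs to the literature on incentivized exploration begun by Kremer, Mansour and Perry (2014) and Che and Hörner. Later work treats many products (Mansour, Slivkins and Syrgkanis, 2020; Sellke and Slivkins, 2023), general signals (Lyu, 2024), and heterogeneous tastes (Koh and Li, 2026). In these papers, the designer does not elicit information from a seller. Bandits with strategic arms (Braverman, Mao, Schneider and Weinberg, 2019) have strategic suppliers, but no consumers who must be persuaded. Our results come from the interaction of the two incentive problems.

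We also borrow ideas from signaling and from screening without transfers. That a good seller gains more from having his product tried goes back to Nelson (1974) and Milgrom and Roberts (1986), where he signals by spending money. Deterring exaggeration by leaving something to those who report low types is central to Mylovanov and Zapechelnyuk (2017). Kuvalekar, Lipnowski and Ramos (2022) reward honest advice with future favorable decisions. Guo (2016) screens a biased expert through experimentation deadlines in order to make better decisions. Our seller is too biased for that, much like the job-seeking forecaster of Deb, Pai and Said (2018). His report is useful only because it relaxes the consumers' incentive constraints.

## 2 Illustrative Example

A product is good or bad with equal probability. It yields 1 if good and 0 if bad, and consuming it costs $2/3$. One unit of agents arrives in period 1, three units arrive in period 2, and there is no discounting. If a fraction $x$ consumes in period 1, a good product is revealed to the designer with probability $x$. She has no other source of information.

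**An uninformed seller.** No recommendation in period 1 can be informative. Nobody consumes, nothing is learned, and welfare is zero. A planner who could dictate consumption would have everyone consume in period 1 and would continue only after good news. A good product would sell 4 units and a bad product 1 unit, so that welfare would be $\frac12\cdot4\cdot\frac13-\frac12\cdot\frac23=\frac13$.

**An informed seller.** Now let the seller know the quality and choose, in confidence, between two options. The trial is the planner's policy. The allowance recommends the product to a random quarter of the agents in each period.

A good seller sells 4 units under the trial and 1 under the allowance, so he takes the trial. A bad seller sells 1 unit either way, so he is willing to take the allowance. In either period, an agent who receives a recommendation assigns probability $4/5$ to a good product, and consumes. Total sales in each state are the same as under the planner, and welfare is again $1/3$.

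## 3 Model

A product of quality $\omega\in\{0,1\}$ is released at time 0, with $\Pr\{\omega=1\}=p^0$. A unit flow of short-lived agents arrives. An agent who consumes receives $\omega-c$, where $0<p^0<c<1$. When a fraction $x$ of the arriving agents consumes, the designer privately receives news at Poisson rate $\omega\lambda(\rho+x)$. Here $\lambda>0$, and $\rho\ge0$ is the rate of background learning. The designer maximizes the agents' surplus, discounted at rate $r>0$. So far, this is the model of Che and Hörner (2015), with $\rho=0$ allowed.

Before the release, the seller privately observes a signal of $\omega$. We identify it with his posterior $\theta$, whose distribution $G$ has mean $p^0$. Given $\omega$ and consumption, news is independent of $\theta$. The seller is *fully informed* if $\theta\in\{0,1\}$. He maximizes expected sales, also discounted at rate $r$.

A *policy* specifies the fraction of agents who receive a recommendation at each date, as a function of past news and a private randomization device. Recipients are drawn at random, and an agent sees only the date and his own recommendation. If obeyed, a policy generates an expected sales rate $s_\omega(t)\in[0,1]$ in state $\omega$, and discounted sales
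$$S_\omega=\int_0^\infty e^{-rt}s_\omega(t)\,dt .$$

The designer commits to a *mechanism*, which measurably assigns a policy to each confidential report in the support of $G$. By the revelation principle (Myerson, 1986), we consider mechanisms that are truthful and obedient, and call them *feasible*. Truthfulness requires, for all $\theta,\theta'$,
$$\theta S_1(\theta)+(1-\theta)S_0(\theta)\ \ge\ \theta S_1(\theta')+(1-\theta)S_0(\theta'). \tag{1}$$
Obedience requires, for almost every $t$,
$$f(t):=\int\big[\theta(1-c)s_1(\theta,t)-(1-\theta)c\,s_0(\theta,t)\big]\,dG(\theta)\ \ge\ 0. \tag{2}$$
Agents who receive no recommendation then abstain, since consuming would give them a total of $p^0-c-f(t)<0$. Welfare is $\int_0^\infty e^{-rt}f(t)\,dt$, and $W(G)$ is its supremum over feasible mechanisms.

Write $a:=p^0(1-c)$ and $b:=(1-p^0)c$, so that $a<b$. There are two benchmarks.

- **First-best.** A planner dictates consumption and does not know $\theta$. Her value $W^{FB}$ is the supremum of $aS_1-bS_0$ over policies.
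- **Second-best.** The seller is uninformed and (2) must hold. This is the problem that Che and Hörner solve. Since the designer can ignore the report, its value is a lower bound on $W(G)$.

Define $T$ by
$$a\,e^{-\lambda(1+\rho)T}(r+\lambda+\lambda\rho)=b\,(r+\lambda\rho). \tag{3}$$
Then $T>0$ exactly when $p^0$ exceeds Che and Hörner's cutoff $p^*$. In that case, the *trial* is the policy that recommends the product to everyone before $T$, and afterwards if and only if good news has arrived. Its sales are
$$s_0^*(t)=\mathbf 1\{t<T\},\qquad s_1^*(t)=\begin{cases}1,&t<T,\\ 1-e^{-\lambda(T+\rho t)},&t\ge T.\end{cases}$$

**Lemma 1.** *If $p^0>p^*$, a policy attains $W^{FB}$ if and only if its sales equal $(s_0^*,s_1^*)$ almost everywhere. In particular, $W^{FB}=aS_1^*-bS_0^*>0$.*

The optimality of the trial is Proposition 1(i) of Che and Hörner (2015). The Appendix gives a short proof, because we also need uniqueness among random policies.

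One might expect that the seller's information could take the designer beyond this benchmark. It cannot.

**Lemma 2.** *Every truthful mechanism, obedient or not, yields welfare at most $W^{FB}$.*

*Proof.* Take $\theta<\theta'$ and let $\Delta_\omega=S_\omega(\theta')-S_\omega(\theta)$. By (1),
$$\theta\Delta_1+(1-\theta)\Delta_0\le0\le\theta'\Delta_1+(1-\theta')\Delta_0 .$$
Eliminating each unknown in turn gives $\Delta_1\ge0\ge\Delta_0$. Let $\bar\theta$ be the highest point of the support. Welfare then satisfies
$$\int\big[\theta(1-c)S_1(\theta)-(1-\theta)cS_0(\theta)\big]dG\le aS_1(\bar\theta)-bS_0(\bar\theta)\le W^{FB}.\qquad\square \tag{4}$$

## 4 Restoring the First-Best

An *allowance* is a policy that recommends the product to a fraction $y(t)$ of the agents, regardless of news. Let
$$\mu:=\frac{G(\{0\})}{1-p^0}$$
be the probability that the seller of a bad product knows that it is bad. Let $\mu^*$ be the smallest $\mu\ge1-a/b$ such that
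$$\int_T^\infty e^{-rt}\min\{b\mu,\ a s_1^*(t)\}\,dt\ \ge\ (b-a)S_0^*. \tag{5}$$

**Proposition 1.** *Suppose that $p^*<p^0<c$ and $\rho\ge0$.*

*(i) If the seller is fully informed, $W^{FB}$ is attained by giving the good seller the trial and the bad seller the allowance $y(t)=(S_0^*/S_1^*)\,s_1^*(t)$.*

*(ii) For any $G$, some feasible mechanism attains $W^{FB}$ if and only if $\mu\ge\mu^*$. Moreover, $\mu^*\le\max\{a/b,\,1-a/b\}<1$.*

*(iii) For any $G$,*
$$W(G)\ \ge\ W^{FB}-\frac3r\sqrt{\mathbb E[\theta(1-\theta)]}.$$

Under the trial alone, the agents who arrive before $T$ suffer an expected loss. The allowance in (i) leaves the discounted sales of a bad product unchanged, but spreads them in proportion to the sales of a good product. A recommendation then conveys the same posterior at every date. The obedience constraints collapse into the single requirement that total welfare be nonnegative, which the first-best satisfies.

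Reviews play a different role here than in the second-best. The designer knows the quality from the report, and she uses reviews to deter false reports. Thus she sometimes drops a product that she knows to be good, and sometimes recommends one that she knows to be bad. Both require commitment.

Part (ii) shows that only one feature of the seller's signal matters for attaining the first-best. Every seller with any hope for his product must receive the trial immediately. Enough hopeless sellers must therefore step aside, and there must be enough room at later dates to compensate them. For example, with the parameters of Che and Hörner's Figure 1, $a/b=1/2$ and hence $\mu^*=1/2$. Part (iii) shows that exact knowledge is not needed to come close.

## 5 Public Recommendations

Suppose now that all agents receive the same recommendation and observe all past ones. The seller's report remains confidential, and agents obey when indifferent. The allowance of Section 4 is no longer available, since it treats agents differently.

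**Proposition 2.** *If $p^*<p^0<c$, $\rho\ge0$, and the seller is fully informed, then $W^{FB}$ is attained with public recommendations.*

The good seller again receives the trial. The bad seller receives a lottery with three outcomes: his product is never launched, or it is launched and dropped at $T$, or it is launched and treated as a good product would be, on the basis of simulated news. The first outcome makes a launch credible. The third compensates the seller for the risk of the first.

## 6 Partially Informed Sellers

We now let $G$ be arbitrary and ask how much it is worth when background learning is scarce. Let
$$A:=r+\lambda(1-c),\qquad \underline p:=rc/A .$$
The number $\underline p$ is the value of $p^*$ at $\rho=0$. Below it, even the planner never experiments. For $z\in(\underline p,c)$, define
$$\kappa(z):=\frac{\lambda(1-c)z}{c-z},\qquad w(z):=\frac1{\kappa(z)-r}=\frac{c-z}{A(z-\underline p)},$$
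and set $w(c)=0$. With $\bar G(z):=\Pr\{\theta\ge z\}$, define the *delay*
$$D(\varepsilon):=\int_{p^0}^{c}|w'(z)|\,\log^+\frac1{\max\{\bar G(z),\varepsilon\}}\,dz,\qquad\varepsilon\ge0. \tag{6}$$
For $\rho>0$, let $\pi$ be the solution in $(0,1]$ of
$$\pi=e^{-rD(\rho/\pi)}. \tag{7}$$
It exists and is unique, because the right side is continuous, nonincreasing in $\pi$, and equal to one for $\pi\le\rho$. For $\rho=0$, let $\pi:=e^{-rD(0)}$, which may be zero.

**Proposition 3.** *Fix $r,\lambda,c,p^0$ with $\underline p<p^0<c$. There is a constant $C$, depending only on these four numbers, such that for every $G$ with mean $p^0$ and every $\rho\ge0$,*
$$\pi/C\ \le\ W(G)\ \le\ C\pi .$$
*The lower bound is achieved by a mechanism in which every report yields the same pair $(S_0,S_1)$.*

The proof is in the Appendix. For the intuition, consider a product whose seller has belief $z<c$. A unit of spam costs the agents $c-z$. The good news that it produces yields a permanent flow of surplus $\lambda(1-c)z$, which can support further spam. Credibility reinvested in such products thus grows at rate $\kappa(z)$.

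The designer would like to concentrate on the most optimistic sellers. But anyone can claim optimism, so no type's discounted sales can exceed a fixed multiple of the average. She must work her way down the distribution. Once she has served the top fraction $m$ of sellers, her discounted credibility is proportional to $m$ and grows at rate $\kappa-r=1/w$. Reaching the bulk of the sellers therefore takes time $\int w\,dm/m$, which is (6) after a change in the order of integration. Background learning, measured against average sales of order $\pi$, lets her start from $m=\rho/\pi$.

**Corollary 1.** *Suppose that $\underline p<p^0<c$, and write $\kappa=\kappa(p^0)$.*

*(i) When $\rho=0$, $W(G)>0$ if and only if*
$$\int_{p^0}^c\log\bar G(z)\,dz>-\infty. \tag{8}$$
*As $\rho\downarrow0$, $W(G)$ stays bounded away from zero if (8) holds, and tends to zero otherwise.*

*(ii) Suppose that $\theta=1$ with probability $\gamma\in[0,p^0]$ and that $\theta$ takes a single other value. Then, up to a constant factor independent of $\gamma$ and $\rho\in[0,1]$, $W(G)$ equals*
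$$\max\big\{\rho^{\,r/\kappa},\ \gamma^{\,r/(\kappa-r)}\big\}.$$

Condition (8) holds if any positive mass of sellers has $\theta\ge c$, and it fails if all beliefs are bounded below $c$. Between these cases, the thickness of the tail decides. If $\bar G(z)=\exp(-(c-z)^{-\alpha})$ just below $c$, then (8) holds exactly when $\alpha<1$. With $\rho=0$ and no seller at or above $c$, the mechanism has no first experimenter, which is possible only in continuous time. The statement about $\rho\downarrow0$ does not rely on this feature.

Part (ii) compares two ways of seeding social learning. The exponent on $\gamma$ is the larger one because, unlike the platform's own research, the seller's knowledge must be elicited.

## 7 Extensions

### 7.1 General Signal Structure

Keep quality binary, but let consumption generate signals in any manner, such as bad news, Brownian signals or star ratings. Define $W^{FB}$ as before.

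**Proposition 4.** *For any signal structure and $p^0<c$, we have $W(G)\le W^{FB}$ for every $G$, with equality if the seller is fully informed.*

*Proof.* The proof of Lemma 2 does not use the signal structure. For equality, take any policy with $aS_1-bS_0>0$; if there is none, never recommending is first-best. Give this policy to the good seller, and give the bad seller the allowance $\beta s_1(t)$, where $\beta=S_0/S_1<a/b<1$. The bad seller is indifferent, and the good seller prefers $S_1$ to $S_0$. Flow surplus is $(a-b\beta)s_1(t)\ge0$, and welfare is $aS_1-bS_0$. $\square$

### 7.2 Endogenous Entry

Return to good news and suppose, as in Section 6 of Che and Hörner (2015), that an agent may postpone his single visit to the platform. Under the mechanism of Proposition 1(i), the value of a visit at $t$ is proportional to $e^{-rt}s_1^*(t)$. This function is nonincreasing if and only if $e^{-\lambda(1+\rho)T}\le r/(r+\lambda\rho)$. By (3), the condition is
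$$b(r+\lambda\rho)^2\le ar(r+\lambda+\lambda\rho).$$
Under this condition, no agent gains by waiting, and a fully informed seller still allows the designer to attain $W^{FB}$. We do not claim that this is optimal when she can make agents wait.

## 8 Conclusion

A seller who wants only to be recommended has nothing useful to tell a planner who can dictate consumption. He can nevertheless be very useful to a platform that must persuade, because his choice among options of equal present value lets the platform postpone the sales that would damage its credibility. If he is well informed, this removes the entire cost of the agents' incentive constraints. If he is poorly informed, what he contributes is governed by the upper tail of his beliefs.

We have not found the exactly optimal mechanism when $\mu<\mu^*$. It would also be useful to let the seller discount differently from the designer, since the cost of an allowance would then depend on when it is paid.

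## Appendix

### Proof of Lemma 1

Fix a realization of the randomization device. Let $x_t$ be the fraction of agents who receive a recommendation while no news has arrived. Put $n_t=\int_0^tx_s\,ds$ and $q_t=e^{-\lambda(n_t+\rho t)}$. Sales are $x_t$ in the bad state and at most $1-q_t(1-x_t)$ in the good state. Using $qx=-\dot q/\lambda-\rho q$ and integrating by parts,
$$aS_1-bS_0\le a\Big(\frac1r+\frac1\lambda\Big)-\int_0^\infty e^{-rt}\Big[a\Big(1+\rho+\frac r\lambda\Big)q_t+brn_t\Big]dt .$$
Equality holds if and only if good-state sales equal their bound almost everywhere.

The right side is strictly concave in the path $n$, and hence in $x$. At $x=\mathbf 1_{[0,T)}$, its derivative with respect to $x_s$ is
$$\int_s^\infty e^{-rt}\big[a(r+\lambda+\lambda\rho)q_t-br\big]dt .$$
By (3), this is zero at $s=T$ and negative for $s>T$. It is positive for $s<T$, because the integrand is positive before $T$. So $\mathbf 1_{[0,T)}$ is the unique maximizer. Averaging over the device proves the first claim. Never recommending yields zero and has different sales, so $W^{FB}>0$. $\square$

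Since $1-q_t(1-x_t)\le x_t+\lambda(n_t+\rho t)$, averaging also shows that, for any parameters, every policy satisfies
$$s_1(t)\le s_0(t)+\lambda\int_0^ts_0(u)\,du+\lambda\rho t. \tag{9}$$

### Proof of Proposition 1

*Part (i).* Apply the construction in the proof of Proposition 4 to the trial.

*Part (ii).* Suppose that almost all types $\theta>0$ have sales $(s_0^*,s_1^*)$, and let $y(t)\in[0,1]$ be the bad-state sales of type 0. Then (2) reads
$$b\mu\,y(t)\le as_1^*(t)-b(1-\mu)s_0^*(t). \tag{10}$$
For $t<T$, the right side is $a-b+b\mu$. Thus (10) has a solution if and only if $\mu\ge1-a/b$. In that case, the attainable present values of $y$ form an interval $[0,\bar S]$, where
$$b\mu\bar S=(a-b+b\mu)S_0^*+\int_T^\infty e^{-rt}\min\{b\mu,as_1^*(t)\}\,dt .$$
Hence $\bar S\ge S_0^*$ if and only if (5) holds. The left side of (5) is continuous and nondecreasing in $\mu$. So (10) has a solution with present value $S_0^*$ if and only if $\mu\ge\mu^*$.

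If $\mu\ge\mu^*$, give such an allowance to type 0 and the trial to all other types. The two options yield $(S_0,S_1)=(S_0^*,S_0^*)$ and $(S_0^*,S_1^*)$, so (1) holds. Welfare is $aS_1^*-bS_0^*$.

Conversely, let a feasible mechanism attain $W^{FB}$. Both inequalities in (4) are then equalities. By Lemma 1, type $\bar\theta$ has sales $(s_0^*,s_1^*)$. By the monotonicity shown in Lemma 2, $S_1(\theta)=S_1^*$ for almost every $\theta>0$, and $S_0(\theta)=S_0^*$ for almost every $\theta<1$. Type 1, if present, is $\bar\theta$. Lemma 1 now implies that almost every positive type has sales $(s_0^*,s_1^*)$. Thus (10) holds, so $\mu>0$, and the sales of type 0 have present value $S_0^*$. Therefore $\mu\ge\mu^*$.

Finally, for $\mu\ge a/b$ the left side of (5) is $a(S_1^*-S_0^*)$, so (5) reduces to $W^{FB}\ge0$. This gives the bound on $\mu^*$.

*Part (iii).* Let $\hat\theta=\sqrt{\mathbb E[\theta(1-\theta)]}$. By (i), we may assume $\hat\theta>0$. Offer the trial and the allowance $\beta s_1^*$, where
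$$\beta S_1^*=\hat\theta S_1^*+(1-\hat\theta)S_0^* .$$
Types $\theta\ge\hat\theta$ take the trial, and the others take the allowance. The probability of a bad product on trial is $\mathbb E[1-\theta;\,\theta\ge\hat\theta]\le\hat\theta$. The probability of a good product on allowance is $\mathbb E[\theta;\,\theta<\hat\theta]\le\hat\theta$. Since $s_0^*\le s_1^*$,
$$f(t)\ge(a-b\beta-2\hat\theta)\,s_1^*(t).$$
Moreover, $(a-b\beta-2\hat\theta)S_1^*\ge W^{FB}-3\hat\theta/r$. If the last expression is positive, the mechanism is obedient and delivers the bound. Otherwise, the bound follows from $W(G)\ge0$. $\square$

### Proof of Proposition 2

Since $a<b$ and $aS_1^*>bS_0^*$, there is $\chi\in(0,1)$ such that
$$\frac ab\big[\chi S_1^*+(1-\chi)S_0^*\big]=S_0^* .$$
After a good report, the designer runs the trial, which treats all agents at a given date alike. After a bad report, she ignores actual news. With probability $1-a/b$, she never recommends the product. With probability $\chi a/b$, she runs the trial on news simulated from the good state. With the remaining probability, she runs it as if no news ever arrived.

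A bad report yields discounted sales $S_0^*$ in either state. Hence (1) holds, and welfare is $W^{FB}$. It remains to check obedience at each kind of public history.

- If the product was not launched, it is bad, and agents abstain.
- If it was launched and $t<T$, the probability-weighted surplus from consuming is $a-b(a/b)=0$.
- Consider any set of histories at $t\ge T$ in which the product is currently recommended. If the set has probability $P$ in the good state, it has probability $\chi(a/b)P$ in the bad state. The surplus is $a(1-\chi)P\ge0$.
- The history in which the product was dropped and has not been reinstated has probability $q=1-s_1^*(t)$ in the good state. The surplus is $aq-a(\chi q+1-\chi)\le0$, so agents abstain. $\square$

### Proof of Proposition 3

Throughout, $C$ denotes positive constants that depend only on $(r,\lambda,c,p^0)$ and may change from line to line. Numbered constants have the same dependence and are fixed.

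If $\rho\ge1$, then $\pi=1$. Welfare is at most $1/r$, and recommending only after good news yields at least $a\lambda/(r(r+\lambda))$. We may thus assume $\rho<1$. Put $\varepsilon=\rho/\pi\in(0,1]$ if $\rho>0$, and $\varepsilon=0$ if $\rho=0$. In both cases, $\pi=e^{-rD(\varepsilon)}$.

Index sellers by their *rank* $m$, uniform on $(0,1]$, and let $\theta(m)=\max\{z:\bar G(z)\ge m\}$. Then $\theta(m)$ is nonincreasing and has distribution $G$, and $\theta(m)\ge z$ if and only if $m\le\bar G(z)$. Set $\theta(m)=0$ for $m>1$. We repeatedly use
$$\lambda(1-c)z-r(c-z)=A(z-\underline p). \tag{11}$$

#### The upper bound

**Step 1: Truthfulness caps every type's experimentation.** Fix a feasible mechanism. Let
$$Q=\int[\theta S_1+(1-\theta)S_0]\,dG,\qquad Q_1=\int\theta S_1\,dG,\qquad \sigma=\frac Q{1-p^0}.$$
Integrating (1) over $\theta$ gives $S_0(\theta')\le\sigma$ for every $\theta'$. Welfare equals $Q_1-cQ$. It is at most $\sigma$, and since it is nonnegative,
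$$Q_1\ge c(1-p^0)\sigma. \tag{12}$$
It suffices to prove $\sigma\le C\pi$, so assume $\sigma>\pi$. Fix $\varepsilon'\in(0,1]$ with $\varepsilon'\ge\varepsilon$. Then $\varepsilon'\ge\rho/\sigma$.

Let $v(m,t)=e^{-rt}s_0(\theta(m),t)/\sigma$, so that $\int_0^\infty v(m,t)\,dt\le1$ for every $m$. Define the Lipschitz function
$$K(t)=\frac{\lambda(1-c)e^{-rt}}\sigma\Big[\int_0^1\theta(m)\int_0^ts_0(\theta(m),s)\,ds\,dm+p^0\rho t\Big].$$
By (2) and (9),
$$\int_0^1(c-\theta)v\,dm\le K. \tag{13}$$
Differentiation gives, almost everywhere,
$$\dot K+rK=\lambda(1-c)\Big[\int_0^1\theta v\,dm+\frac{p^0\rho}\sigma e^{-rt}\Big]. \tag{14}$$

**Step 2: Credibility cannot grow quickly.** For $z\in[p^0,c]$, we have $(c-z)\theta=z(c-\theta)+c(\theta-z)$. Multiply (14) by $c-z$, apply this identity together with (13) and (11), and divide by $A(z-\underline p)$. This gives
$$w(z)\dot K\le K+C_1\Big[\int_0^1(\theta(m)-z)^+v\,dm+\varepsilon'e^{-rt}\Big],\qquad C_1=\frac\lambda{A(p^0-\underline p)}. \tag{15}$$

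Let $\nu$ be the Stieltjes measure of $-\theta(\cdot)$. It is carried by $(0,1]$ and has mass at most one. Put $g(m)=\int_{[m,1]}\nu(dy)/y$. By Fubini's theorem, $\int_0^1g\le1$. For $u>m$, we have $\theta(m)-\theta(u)\le\nu([m,u])\le u\,g(m)$. Hence, for all $u>0$,
$$(\theta(m)-\theta(u))^+\le u\,g(m). \tag{16}$$

Let $\zeta(u)=\min\{c,\max\{p^0,\theta(u)\}\}$ and $u(t)=K(t)+\varepsilon'$. We claim that, almost everywhere,
$$\frac{w(\zeta(u))\,\dot u}u\le1+C_1\Big[\int_0^1g(m)v(m,t)\,dm+e^{-rt}\Big].$$
If $\zeta(u)=c$, the left side is zero. Otherwise $\zeta(u)\ge\theta(u)$, and the claim follows from (15) with $z=\zeta(u)$ and from (16). Integrating over time,
$$\int_{\varepsilon'}^{u(t)}\frac{w(\zeta(y))}y\,dy\le t+C_2,\qquad C_2=C_1(1+1/r). \tag{17}$$

**Step 3: Most sales must therefore occur late.** For $z\in(p^0,c)$, we have $\zeta(y)<z$ if and only if $y>\bar G(z)$. Writing $w(\zeta)=\int_\zeta^c|w'|$ and changing the order of integration,
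$$\int_{\varepsilon'}^1\frac{w(\zeta(y))}y\,dy=D(\varepsilon').$$
Let $t_0=D(\varepsilon')-C_2$ and $\bar w=w(p^0)$. For $0\le t<t_0$, (17) implies $u(t)<1$ and $t_0-t\le\bar w\log(1/u(t))$. Thus
$$K(t)\le e^{-(t_0-t)/\bar w}. \tag{18}$$
By (9) and (14),
$$(1-c)e^{-rt}\int_0^1\theta s_1\,dm\le\sigma\big[K+(\dot K+rK)/\lambda\big].$$
Take $L>0$, and suppose that $t_0\ge L$. Integrate this inequality over $[0,t_0-L]$ using (18), and bound later sales by one. With (12), we obtain
$$(1-c)c(1-p^0)\sigma\le C\sigma e^{-L/\bar w}+e^{-r(t_0-L)}/r,$$
where $C$ does not depend on $L$. Fix $L$ so that the first term on the right is at most half of the left side. Then $\sigma\le Ce^{-rD(\varepsilon')}$. If instead $t_0<L$, the same bound follows from $\sigma\le1/(r(1-p^0))$. Taking $\varepsilon'=\varepsilon$, or $\varepsilon'\downarrow0$ when $\varepsilon=0$, gives $\sigma\le C\pi$.

#### The lower bound

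Assume $\pi>0$, since otherwise there is nothing to prove. The construction uses a parameter $\delta\in(0,1)$, which will be fixed at a small value depending only on $(r,\lambda,c,p^0)$. Until then, constants do not depend on $\delta$.

**Step 4: A schedule of launches.** Let $\underline z=(p^0+\underline p)/2$ and $\bar k=(c-\underline z)(p^0-\underline z)$. Because $G$ has mean $p^0$, we have $\bar G(z)\ge p^0-z$. The function $(c-z)\bar G(z)$ is nonincreasing and left-continuous on $[\underline z,c]$. For $k\in(0,\bar k]$, we may therefore define
$$Z(k)=\max\{z\in[\underline z,c]:(c-z)\bar G(z)\ge k\},\qquad M(k)=\frac k{c-Z(k)} .$$
Then $Z(k)<c$ and $k\le M(k)\le\bar G(Z(k))$. In particular, $\theta(m)\ge Z(k)$ for $m\le M(k)$. Let
$$t^\circ=\int_{\varepsilon\bar k}^{\bar k}\frac{w(Z(k))}k\,dk=\int_{\underline z}^c|w'(z)|\log^+\frac{\bar k}{\max\{\varepsilon\bar k,\,(c-z)\bar G(z)\}}\,dz .$$
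The part of the last integral over $(\underline z,p^0)$ is at most $C$, since $\bar G(z)\ge p^0-z$. On $(p^0,c)$, the denominator lies between $\bar k(c-z)\max\{\varepsilon,\bar G(z)\}$ and $\max\{\varepsilon,\bar G(z)\}$. Consequently,
$$|t^\circ-D(\varepsilon)|\le C. \tag{19}$$

Put
$$\tau=t^\circ+2,\qquad \xi(t)=\delta e^{-r(\tau-t)},\qquad C_3=\frac{\lambda(1+\lambda/r)}{A(\underline z-\underline p)},$$
and require $C_3\delta\le\min\{1/2,r\}$. For $t\ge1$, define $k(t)$ by
$$\int_{\varepsilon\bar k}^{k(t)}\frac{w(Z(y))}y\,dy=\int_1^t(1-C_3\xi(s))\,ds,$$
until the date $\tau_1$ at which $k$ reaches $\bar k$. Since $C_3\int_1^\tau\xi\le1$, we have $\tau_1\in[\tau-1,\tau]$. The integrand on the left is at least $1/A$, so $k$ is Lipschitz. Writing $Z$ and $M$ for their values at $k(t)$, we have almost everywhere
$$\dot k=(1-C_3\xi)\,A(Z-\underline p)M. \tag{20}$$

Given a report $\theta$, the designer draws a rank uniformly from $\{m:\theta(m)=\theta\}$. If this set is empty, she uses an arbitrary fixed rank. She then assigns the product to one of three arms with equal probability. The arms operate until a date $\tau_2>\tau$, defined in Step 6.

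In arm 1, she recommends the product only after good news. In arms 2 and 3, she spams at a deterministic rate $x$ and discards background news. That is, she counts each arrival of news with probability $x/(\rho+x)$, so that counted news arrives at rate $\omega\lambda x$. After counted news, she recommends the product to everyone. If $n$ is cumulative spam, such an arm yields flow surplus
$$\theta(1-c)(1-e^{-\lambda n})(1-x)-(c-\theta)x \tag{21}$$
for a product with belief $\theta$.

**Step 5: Arm 2 builds credibility.** In arm 2, spam is zero outside $(1,\tau_1]$. On that interval, it is
$$x(m,t)=(1-\xi)\,\xi\,\frac mM\,\mathbf 1\{m\le M\}.$$
Thus $x\le\xi$, $n\le\xi/r$, and $\int_0^1x\,dm=(1-\xi)\xi M/2$. Let
$$Y(t)=a(1-e^{-\lambda\rho})+(1-c)\int_0^1\theta(m)\big(1-e^{-\lambda n(m,t)}\big)dm .$$
The first term bounds the flow surplus of arm 1 from below for $t\ge1$. By (21) and $(c-Z)M=k$, the flow surpluses of arms 1 and 2 sum to at least $(1-\xi)(Y-\xi k/2)$ on $(1,\tau_1]$.

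We show that $Y\ge\xi k/2$. At $t=1$, we have $Y\ge a(1-e^{-\lambda})\rho$, while (19) gives $\xi k/2\le C\delta\pi\varepsilon=C\delta\rho$. So the inequality holds at $t=1$ for small $\delta$. Thereafter,
$$\dot Y\ge\frac{\xi M}2\,\lambda(1-c)Z\big[1-(1+\lambda/r)\xi\big],$$
whereas (20) and (11) give
$$\frac d{dt}\frac{\xi k}2=\frac{\xi M}2\big[\lambda(1-c)Z-C_3\xi A(Z-\underline p)\big].$$
By the choice of $C_3$, the second expression is at most the first. Obedience therefore holds until $\tau_1$. From $\tau_1$ to $\tau_2$, the flow surpluses of arms 1 and 2 sum to at least
$$Y(\tau_1)\ge x_0:=\delta e^{-r}\bar k/2 .$$

No rank receives much from arm 2. By (20), $\dot k\ge M/C$. Since $M(k)\ge k$,
$$\int e^{-rt}x(m,t)\,dt\le C\delta e^{-r\tau}\int_0^\infty\frac{m\,dk}{\max\{m,k\}^2}=2C\delta e^{-r\tau}.$$
Discounted good-state sales in this arm are at most $1+\lambda/r$ times this amount. Let $d_\omega(m)$ be the contribution of arm 2 to $S_\omega$ before $\tau_2$. Then, for a constant $C_4$,
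$$0\le d_\omega(m)\le\eta:=C_4\delta e^{-r\tau}. \tag{22}$$

**Step 6: Arm 3 expands learning, treating all ranks alike.** Let $\kappa=\kappa(p^0)=\lambda a/(c-p^0)>r$ and $\kappa'=(r+\kappa)/2$. Fix $n_1\in(0,1/(2\kappa'))$ so small that
$$(1-e^{-\lambda n})(1-2\kappa'n_1)\ge\lambda n\kappa'/\kappa\qquad\text{for }0\le n\le n_1 .$$
Take $\delta$ small enough that $x_0\le\kappa'n_1$. Arm 3 spams only from $\tau$ onward, at rate
$$x=x_0e^{\kappa'(t-\tau)}=x_0+\kappa'n,$$
until the date $\tau_2$ at which $n=n_1$. Throughout, $x\le2\kappa'n_1<1$. Averaging (21) over ranks shows that the flow surplus of arm 3 is at least
$$(c-p^0)(\kappa'n-x)\ge-x_0 .$$
Arms 1 and 2 cover this deficit, so obedience holds until $\tau_2$.

Let $B=e^{-r\tau_2}/r$. Since $x_0e^{\kappa'(\tau_2-\tau)}\le1$,
$$B\ge x_0^{\,r/\kappa'}e^{-r\tau}/r,\qquad\text{and hence}\qquad \eta/B\le C\delta^{\,1-r/\kappa'}. \tag{23}$$

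**Step 7: Equalizing present values.** Let $E$ be the event that the product is in arm 3 and has counted news by $\tau_2$. In the good state, $E$ has probability $h=(1-e^{-\lambda n_1})/3$ for every rank. By (23), we can now fix $\delta$ so that all earlier requirements hold and $\eta/B\le ah/4$. Define
$$y_0(m)=\frac{\eta-d_0(m)}B\in\Big[0,\frac{ah}4\Big],\qquad y_1(m)=h-\frac{d_1(m)}B\in\Big[\frac{3h}4,h\Big].$$
After $\tau_2$, the designer recommends the product to the fraction $y_0+(y_1-y_0)/h$ of the agents on $E$, and to the fraction $y_0$ otherwise. Both fractions lie in $[0,1]$, because $0\le y_0\le y_1\le h\le1$. The sales rate in state $\omega$ is then $y_\omega(m)$.

Before $\tau_2$, arms 1 and 3 do not depend on the rank. The remaining contributions to $S_0$ and $S_1$ are
$$d_0+By_0=\eta,\qquad d_1+By_1=Bh .$$
Every report therefore yields the same pair $(S_0,S_1)$, and (1) holds. After $\tau_2$, flow surplus is at least $3ah/4-ah/4=ah/2$. So the mechanism is feasible, and by (23) and (19) its welfare is at least
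$$ahB/2\ge e^{-r\tau}/C\ge\pi/C .\qquad\square$$

### Proof of Corollary 1

*Part (i).* On $[p^0,c]$, $|w'|$ is bounded above and bounded away from zero. So (8) is equivalent to $D(0)<\infty$, which proves the claim for $\rho=0$. For $\rho>0$, we have $\pi\ge e^{-rD(0)}$. Conversely, suppose that $\pi\ge\pi_0>0$ along a sequence $\rho_j\downarrow0$. Then $\pi_0\le e^{-rD(\rho_j/\pi_0)}$, and monotone convergence gives $D(0)<\infty$.

*Part (ii).* Here $\bar G=\gamma$ on $(p^0,c)$, and $\int_{p^0}^c|w'|=1/(\kappa-r)$. For $\rho\in(0,1]$, equation (7) becomes $\pi=\max\{\gamma,\rho/\pi\}^{r/(\kappa-r)}$, whose solution is the stated expression. For $\rho=0$, the definition gives $\pi=\gamma^{r/(\kappa-r)}$ directly. $\square$
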